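\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\T}{\mathrm{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Bayes Optimality of Orthogonal AMP\\ for Deterministic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal approximate message passing (OAMP) is an iterative estimator for linear models. Its state evolution (SE) has the same fixed points as the replica prediction for the minimum mean-squared error (MMSE), so OAMP is expected to be Bayes-optimal when the fixed point is unique. Existing proofs of such statements need special random ensembles. They do not reach the partial DCT matrices, partial Hadamard matrices and deterministic frames used in practice.

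In this paper, we prove the statement for every deterministic sequence of matrices that meets an entrywise fourth-moment condition. For any IID prior of finite variance and any positive noise level, the MMSE lies asymptotically between the values given by the smallest and largest SE fixed points. When these coincide, the replica formulas for the MMSE and the mutual information hold, and OAMP with Lipschitz posterior-mean denoisers converges to the posterior mean. For tight frames, the condition is also necessary. The main step shows that the error of a genie-aided OAMP is asymptotically orthogonal to every function of the observation.
\end{abstract}

\section{Introduction}
We study the estimation of $x\in\mathbb R^N$ from
\begin{equation}\label{model}
y=Ax+n,
\end{equation}
where $A\in\mathbb R^{M\times N}$ is known and $n\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. The entries of $x$ are independent of $n$ and are independent identically distributed (IID), with a law $P_X$ of zero mean and unit variance. The benchmark for large $N$ is
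\[
\mmse_N=N^{-1}\E\|x-\E\{x|y\}\|^2 .
\]

Orthogonal AMP (OAMP), due to Ma and Ping \cite{MP}, alternates a de-correlated linear estimator (LE) with a divergence-free non-linear estimator (NLE). They found by simulation that a scalar state evolution (SE) predicts its error for unitarily-invariant, partial DCT and partial Hadamard matrices. They also showed that the SE fixed-point equation is the replica equation for the MMSE \cite{TUK,TCVS}. This suggests that OAMP is Bayes-optimal whenever the fixed point is unique.

Such a claim has two halves. The first is that SE describes the algorithm. This was proved for unitarily-invariant matrices in \cite{RSF,Tak}. Universality results for first-order methods cover structured matrices with random signs or permutations \cite{DSL,WZF} and certain deterministic matrices \cite{GJKP}. There are also universality theorems for convex estimators \cite{DSL} and for basis pursuit \cite{CZJDL}. These results concern particular estimators, so they bound the MMSE only from above.

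The second half is that no estimator does better. This is known for IID Gaussian matrices \cite{RP,BMDK}, for certain products of random matrices with independent entries \cite{BMMK}, and for unitarily-invariant matrices under a high-temperature condition \cite{LFSW}. The general unitarily-invariant case with a unique fixed point is recorded as a conjecture in \cite{LCHZ}. All these proofs average over the matrix. For sparse random matrices, one can instead reveal the symbols on the boundary of a tree-like neighborhood \cite{MT,GW}. A dense deterministic matrix allows neither approach.

This paper supplies the second half for deterministic matrices. We call $A$ \emph{incoherent} if, for each $k$, the fourth powers of the entries of the trace-free part of $(A^\T A)^k$ sum to $o(N)$. We assume a bounded norm and a limiting spectrum, but no random signs and no rate of decay. The results are as follows.
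\begin{itemize}
\item For every incoherent matrix, prior and noise level, the MMSE is asymptotically between the values at the two extreme SE fixed points (Theorem~\ref{T1}).
\item If the fixed point is unique, the replica formulas for the MMSE and the mutual information hold, and OAMP is Bayes-optimal (Theorem~\ref{T2}). Uniqueness is needed only at the given noise level. It is automatic for log-concave priors.
\item For tight frames, incoherence is also necessary for the mutual information formula (Theorem~\ref{T3}).
\end{itemize}
When there are several fixed points, we obtain the two bounds but do not determine the MMSE.

The proof strengthens the orthogonality that gives OAMP its name. We start OAMP from the score function of the true signal, and show that its errors are approximately divergences of vector fields at fixed $y$. They are therefore asymptotically orthogonal to all estimators. Integration by parts against a vector field is the idea behind the van Trees inequality \cite{VT} and the variational formula of \cite{BBN}. The new point is that the OAMP recursion generates the fields needed for a sharp bound.

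\textit{Notations:} $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_{\tr}$ the trace norm, and $\circ$ the entrywise product. Scalar functions act on vectors entrywise. For an $N\times N$ matrix $Y$ and a sequence of random vectors $u\in\mathbb R^N$,
\[
|Y|_p=\Big(\frac1N\sum_{i,j}|Y_{ij}|^p\Big)^{1/p},\qquad
\|u\|_*=\limsup_{N\to\infty}\Big(\frac1N\E\|u\|^2\Big)^{1/2}.
\]
Constants $C$ do not depend on $N$. We often use the elementary bounds
\[
|Y|_4\le\|Y\|,\quad |Y|_4^2\le\|Y\||Y|_2,\quad |YY'|_2\le\|Y\||Y'|_2,\quad |Y\circ Y'|_2\le|Y|_4|Y'|_4,\quad \|Y\circ Y'\|\le\|Y\|\|Y'\|.
\]

\section{OAMP}
\subsection{State Evolution}
Put $G=A^\T A/\sigma^2$ and $b=A^\T y/\sigma^2$. Then $b=Gx+w$ with $w\sim\mathcal N(0,G)$.
\begin{assumption}\label{A1}
$A$ is deterministic, $\|G\|\le K$ for all $N$, and the empirical eigenvalue distribution of $G$ converges to a law $\mu$ that is not concentrated at zero.
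\end{assumption}

Let $R=X+H$, where $X\sim P_X$ and $H\sim\mathcal N(0,\tau)$ are independent. Both $\tau$ and $v$ below denote variances. Define
\[
a(v)=\int\frac{v\,d\mu(\lambda)}{1+v\lambda},\qquad m(\tau)=\E\,\var\{X|R\},
\]
\[
\Phi(v)=\Big(\frac1{a(v)}-\frac1v\Big)^{-1}=\frac{\int(1+v\lambda)^{-1}d\mu}{\int\lambda(1+v\lambda)^{-1}d\mu},\qquad
\Psi(\tau)=\Big(\frac1{m(\tau)}-\frac1\tau\Big)^{-1}.
\]
The SE is the recursion $\tau_t=\Phi(v_t)$, $v_{t+1}=\Psi(\tau_t)$.

The functions $\Phi$ and $\Psi$ are continuous and non-decreasing \cite[Lemma 2]{MP}. The map $T(v)=\Psi(\Phi(v))$ takes $[0,\infty)$ into $(0,\var X]$, since $m$ is at most the linear MMSE. Hence $T$ has a smallest fixed point $v_-$ and a largest one $v_+$. From any start, $v_t$ is monotone and converges to a fixed point. From $v_0=\var X$, it converges to $v_+$. At a fixed point, $a(v)=m(\Phi(v))$.

\subsection{OAMP Algorithm}
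Write $H_t,R_t$ for $H,R$ with $\tau=\tau_t$, and let $\eta_t(r)=\E\{X|R_t=r\}$. The optimized OAMP of \cite{MP}, with coefficients taken from the SE, is
\begin{subequations}\label{alg}
\begin{align}
\text{LE:}\quad &\hat x^t=(I+v_tG)^{-1}(s^t+v_tb),\qquad r^t=\tau_t\Big(\frac{\hat x^t}{a(v_t)}-\frac{s^t}{v_t}\Big),\\
\text{NLE:}\quad &s^{t+1}=v_{t+1}\Big(\frac{\eta_t(r^t)}{m(\tau_t)}-\frac{r^t}{\tau_t}\Big).
\end{align}
\end{subequations}
The standard start is $s^0_j=\E X$, $v_0=\var X$, and the output is $\eta_t(r^t)$.

Let
\[
B_t=\frac{\tau_t}{a(v_t)}(I+v_tG)^{-1}-\frac{\tau_t}{v_t}I .
\]
Then $r^t=B_ts^t+(\tau_tI+v_tB_t)b$. The function of $G$ that defines $B_t$ has $\mu$-integral zero, which is the de-correlated property. The errors $q^t=s^t-x$ and $h^t=r^t-x$ obey
\begin{equation}\label{err}
h^t=\tau_tw+B_t(q^t+v_tw),\qquad
\frac{q^{t+1}}{v_{t+1}}=\frac{\eta_t(r^t)-x}{m(\tau_t)}-\frac{h^t}{\tau_t}.
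\end{equation}
Let $Q_{t+1}$ be the value of $q_j^{t+1}$ when $(x_j,h_j^t)=(X,H_t)$. From $\eta_t'=\var\{X|R_t\}/\tau_t$ and Gaussian integration by parts,
\begin{equation}\label{df}
\E Q_{t+1}=0,\qquad \E\{\partial Q_{t+1}/\partial H_t\}=0,\qquad \E\{Q_{t+1}H_t\}=0,\qquad \E Q_{t+1}^2=v_{t+1}.
\end{equation}

\section{Bayes Optimality of OAMP}
\subsection{Incoherent Matrices}
\begin{definition}[Incoherent matrix]
A sequence of possibly random $N\times N$ matrices $Y$ is \emph{diffuse} if $\|Y\|\le C$ surely and $\E|Y|_4^4\to0$. We call $A$ \emph{incoherent} if Assumption~\ref{A1} holds and $G^k-(\int\lambda^kd\mu)I$ is diffuse for every $k\ge1$.
\end{definition}

By polynomial approximation, $f(G)-(\int f\,d\mu)I$ is then diffuse for every continuous $f$. In particular, $B_t$ is diffuse. A stronger $\ell_4$ bound on the row-space projection is used for basis pursuit in \cite{CZJDL}.

If $A$ is random, independent of $(x,n)$, and meets the conditions in probability, our results hold in probability, conditionally on $A$. This follows by passing to almost surely convergent subsequences. Three families of examples follow.
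\begin{enumerate}
\item[(i)] \emph{Tight frames.} Let $AA^\T=(N/M)I$, where $M/N$ has a positive limit. Every power of $G$ is a multiple of $G$, so only $k=1$ matters. If the columns have unit norm and coherence $\nu$, then $|A^\T A-I|_4^4\le\nu^2N/M$. It suffices that $\nu\to0$, however slowly.
\item[(ii)] \emph{Partial DCT and Hadamard matrices.} More generally, keep each row of an orthogonal matrix $U$ independently with a fixed positive probability, where $\max|U_{li}|\to0$. The $(i,j)$ entry of $G-\E G$ has fourth moment at most $C(\sum_lU_{li}^2U_{lj}^2)^2$. The sum of these bounds over $j$ is at most $C\max U_{li}^2$. Fixing the number of rows alters $o(N)$ rows, which changes $G$ by $o(1)$ in $|\cdot|_2$.
\item[(iii)] \emph{The class of \cite[Definition 1]{DSL}.} There the entries of the centered powers are $O(N^{-1/2+\epsilon})$. This class contains the unitarily-invariant matrices with bounded, convergent spectra.
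\end{enumerate}

\subsection{Bounds on the MMSE}
\begin{theorem}\label{T1}
Let $A$ be incoherent. For every $P_X$ with zero mean and unit variance,
\[
a(v_-)\le\liminf_{N\to\infty}\mmse_N\le\limsup_{N\to\infty}\mmse_N\le a(v_+).
\]
\end{theorem}
\begin{IEEEproof}
Section~\ref{S4} proves the lower bound for smooth priors. Appendix~\ref{AC} completes the proof.
\end{IEEEproof}

\subsection{Optimality at a Unique Fixed Point}
Let $\mathcal I(G)$ be the mutual information between $x$ and $y$, and $\mathcal I_X(\tau)$ that between $X$ and $R$.
\begin{theorem}\label{T2}
In Theorem~\ref{T1}, suppose that $v_-=v_+=v_*$, and put $\tau_*=\Phi(v_*)$. Then $\mmse_N\to m(\tau_*)$ and
\begin{equation}\label{MI}
\frac{\mathcal I(G)}N\to\mathcal I_*:=\mathcal I_X(\tau_*)+\frac12\int\log(1+v_*\lambda)\,d\mu-\frac12\log\Big(1+\frac{v_*}{\tau_*}\Big).
\end{equation}
If each $\eta_t$ is Lipschitz, then OAMP with the standard start satisfies
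\begin{equation}\label{opt}
\lim_{t\to\infty}\big\|\eta_t(r^t)-\E\{x|y\}\big\|_*=0 .
\end{equation}
\end{theorem}

The Lipschitz condition holds for bounded, Bernoulli--Gaussian and log-concave priors.
\begin{corollary}\label{C1}
Let $A$ be incoherent.
\begin{enumerate}
\item[(i)] If $P_X$ is log-concave, all conclusions of Theorem~\ref{T2} hold at every noise level.
\item[(ii)] For BPSK signals with a unique fixed point, the minimum bit error rate tends to $\Pr\{\mathcal N(0,\tau_*)>1\}$. The decisions $\mathrm{sign}(r^t)$ attain it as $N\to\infty$ and then $t\to\infty$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Both results are proved in Appendix~\ref{AD}.
\end{IEEEproof}

\subsection{Necessity of Incoherence}
\begin{theorem}\label{T3}
Let $P_X$ be symmetric, with all moments finite and $\kappa=\E X^4-3\ne0$. Let Assumption~\ref{A1} hold, and put $c=\lim\tr(A^\T A)/N$. For all sufficiently large $\sigma$, the fixed point is unique and, as $N\to\infty$,
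\[
\frac{\mathcal I(G)}N\le\mathcal I_*-\frac{\kappa^2}{48\sigma^8}\,|A^\T A-cI|_4^4+\frac C{\sigma^{10}}+o(1),
\]
where $C$ does not depend on $\sigma$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{AE}.
\end{IEEEproof}

BPSK and sparse Bernoulli--Gaussian priors qualify. For either one, a sequence of tight frames satisfies \eqref{MI} at every noise level with a unique fixed point \emph{if and only if} it is incoherent.

\section{Genie-Aided OAMP}\label{S4}
In all proofs we take $y=G^{1/2}x+n$ with $n\sim\mathcal N(0,I_N)$, so that $w=G^{1/2}n$. Nothing is lost, because $b$ is a sufficient statistic and the law of $(x,b)$ depends only on $G$. In this section, $A$ is incoherent and the prior is smooth in the following sense.

\subsection{SE for Smooth Priors}
\begin{definition}[Smooth prior]
$P_X$ is \emph{smooth} if $X=\phi(\xi)$, where $\xi\sim\mathcal N(0,1)$, $\phi\in C^\infty$, $\phi'>0$, and $\phi(\xi)=\xi$ for large $|\xi|$. Its mean and variance need not be normalized.
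\end{definition}

Any non-decreasing square-integrable function of $\xi$ is an $L^2$ limit of such $\phi$. To see this, truncate it, smooth it, and join it to the identity far out. So smooth priors approximate every $P_X$ in mean square.

A smooth prior has a density $e^{-V}$, where $V(x)-x^2/2$ is smooth and constant for large $|x|$. The law of $X$ given $R_t=r$ is therefore a Gaussian of fixed variance times a factor bounded above and below. Its central moments are bounded in $r$, so $\eta_t'$ and $\eta_t''$ are bounded.

We write $x_j=\phi(\xi_j)$, and let $\nabla$ denote differentiation in the standard Gaussian vector $\omega=(\xi,n)\in\mathbb R^{2N}$.
\begin{definition}[Chain]
A \emph{multiplier} is a matrix $D=\diag(d)$, where $d$ is a $C^1$ function of $\omega$ with $\max_j|d_j|\le C$ and $\|\nabla d\|\le C$. It is \emph{centered} if $|\E D|_2\to0$. A \emph{chain} is a product $Y_0D_1Y_1\cdots D_kY_k$, with $k\ge0$ fixed, of deterministic diffuse matrices $Y_i$ and centered multipliers $D_i$.
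\end{definition}
\begin{lemma}\label{L1}
Let $\Gamma,\Gamma'$ be chains, $D$ a centered multiplier, and $D'$ any multiplier. Then
\[
\text{(i) $\Gamma$ is diffuse;}\qquad
\text{(ii) }|\E\{D\Gamma D'\}|_2\to0;\qquad
\text{(iii) }\frac1N\sum_j\var\{(\Gamma D'\Gamma')_{jj}\}\to0 .
\]
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{AA}.
\end{IEEEproof}

Let $F_t=\diag(\partial s_j^{t+1}/\partial r_j^t)$.
\begin{proposition}\label{P1}
Start \eqref{alg} from $s^0=x+\ell(x)$ and $v_0=\E\ell(X)^2>0$, where $\ell$ is smooth, $\ell'$ and $\ell''$ are bounded, and $\E\ell(X)=0$. The following hold for every $t$.
\begin{enumerate}
\item[(a)] $\|\E q^t\|_*=0$, $|\Cov(q^t)-v_tI|_2\to0$ and $|\Cov(q^t,n)|_2\to0$.
\item[(b)] $\|\E h^t\|_*=0$. There are index sets $\mathcal J_N$ with $|\mathcal J_N|/N\to1$ such that, along any sequence of distinct $j,k\in\mathcal J_N$, the pairs $(x_j,h_j^t)$ and $(x_k,h_k^t)$ converge jointly in law, with all moments, to independent copies of $(X,H_t)$.
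\item[(c)] $F_t$ is a centered multiplier.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{AB}.
\end{IEEEproof}

The iterates are Lipschitz in $\omega$, uniformly in $N$. By the Gaussian Poincar\'e inequality, their covariance matrices are bounded in norm. In particular, $\E(h_j^t)^2\le C+(\E h_j^t)^2$, which controls the indices outside $\mathcal J_N$. Hence, for continuous $\psi$ of at most quadratic growth,
\begin{equation}\label{se}
\frac1N\sum_j\E\psi(x_j,r_j^t)\to\E\psi(X,R_t).
\end{equation}

\subsection{Divergence at a Fixed Observation}
Now regard every random quantity as a function of $(x,y)$. Let $\partial_k$ be the derivative in $x_k$ \emph{with $y$ held fixed}, and let $\partial u$ be the corresponding Jacobian of a vector $u$. The posterior density satisfies $-\partial_k\log p(x|y)=V'(x_k)-w_k$. For a matrix $Z=Z(x,y)$, define
\[
\delta(Z)_j=\sum_k\big[Z_{jk}(V'(x_k)-w_k)-\partial_kZ_{jk}\big].
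\]
If $Z$ and a scalar $g$ are $C^1$ with bounded derivatives, integration by parts in $x$ gives
\begin{equation}\label{ibp}
\E\{\delta(Z)|y\}=0,\qquad \E\{\delta(Z)_j\,g\}=\E\sum_kZ_{jk}\partial_kg .
\end{equation}
For a deterministic matrix $Y$ and a multiplier $D=\diag(d)$, we also have
\begin{equation}\label{rules}
\delta(I)=V'(x)-w,\qquad \delta(YZ)=Y\delta(Z),\qquad \delta(DZ)_j=d_j\delta(Z)_j-\big(Z(\partial d)^\T\big)_{jj}.
\end{equation}

\subsection{Orthogonality to the Observation}
The \emph{genie-aided OAMP} is \eqref{alg} started from
\begin{equation}\label{genie}
s^0=x-v_0V'(x),\qquad v_0=1/\E\{V'(X)^2\}.
\end{equation}
It uses the unknown signal and serves only for analysis. Proposition~\ref{P1} applies to it. The start is chosen so that $q^0+v_0w=-v_0\delta(I)$ is exactly a divergence. We show that the LE and the NLE both preserve this property asymptotically.

\begin{proposition}\label{P2}
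For the genie-aided OAMP, every $t$, and every Lipschitz $f$ with $\E\{f(X,R_t)|R_t\}=0$,
\[
\big\|\E\{f(x,r^t)|y\}\big\|_*=0 .
\]
\end{proposition}
\begin{IEEEproof}
Call $Z$ \emph{admissible} if it is a sum of a fixed number of terms $\Gamma D$, with $\Gamma$ a chain and $D$ a multiplier. Such a $Z$ is diffuse by Lemma~\ref{L1}(i). We prove by induction on $t$ that, for every $\epsilon>0$, there is an admissible $Z$ with
\begin{equation}\label{ind}
w-h^t/\tau_t=\delta(Z)+e,\qquad\|e\|_*\le\epsilon .
\end{equation}
The proposition is obtained along the way. By \eqref{err},
\begin{equation}\label{le}
w-h^t/\tau_t=-(v_t/\tau_t)B_t(q^t/v_t+w).
\end{equation}
So \eqref{ind} holds for $t=0$ with $Z=(v_0/\tau_0)B_0$ and $e=0$. Now assume it for $t$, and drop the index $t$ from $r,h,\tau,R$.

\emph{Step 1: $r_j$ is nearly constant along row $j$ of $I+Z$.}
Put $\Delta_j=((I+Z)(\partial r)^\T)_{jj}$. We claim that
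\begin{equation}\label{Delta}
\|\Delta\|_*\le C\epsilon,\qquad\text{with $C$ independent of $Z$ and $\epsilon$.}
\end{equation}
Since $\partial b=0$,
\[
\partial r=B_tF_{t-1}B_{t-1}\cdots F_0B_0\,\diag(1-v_0V''(x)).
\]
This is a chain times a multiplier. It is diffuse, so its diagonal has $\|\cdot\|_*$ equal to zero. Also, $Z(\partial r)^\T$ is a sum of terms $\Gamma D'\Gamma'$. By Lemma~\ref{L1}(iii), its diagonal entries may be replaced by their means. By \eqref{ibp} and \eqref{ind}, these means are
\begin{equation}\label{mean}
\Cov(\delta(Z)_j,r_j)=\Cov(w_j,r_j)-\Cov(h_j,r_j)/\tau-\Cov(e_j,r_j).
\end{equation}
From \eqref{err},
\[
\Cov(r,w)=\frac{\tau v_t}{a(v_t)}G(I+v_tG)^{-1}+B_t\Cov(q^t,w).
\]
The first term is a function of $G$ with $\mu$-integral one. The second tends to zero in $|\cdot|_2$ by Proposition~\ref{P1}(a). Thus $\Cov(w_j,r_j)\to1$ in mean square over $j$. By Proposition~\ref{P1}(b), so does $\Cov(h_j,r_j)/\tau$. These two terms cancel in \eqref{mean}. Finally, $\Cov(e_j,r_j)^2\le C\,\E e_j^2$, because $\var\, r_j\le C$. This proves \eqref{Delta}.

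\emph{Step 2: scalar divergences lift to vector divergences.}
Let $\pi(x,r)>0$ be the density of $(X,R)$. Let $\Theta$ consist of the sums of a constant and a function in $C_c^\infty(\mathbb R^2)$. For $\theta\in\Theta$, with subscripts denoting partial derivatives, put
\[
\mathcal S\theta=-(\pi\theta)_x/\pi=\big(V'(x)-(r-x)/\tau\big)\theta-\theta_x .
\]
This is a Lipschitz function. The matrix $D_\theta=\diag(\theta(x_j,r_j))$ is a multiplier. By \eqref{rules} and \eqref{ind}, $\delta(I+Z)=V'(x)-h/\tau-e$, and so
\[
\delta\big(D_\theta(I+Z)\big)_j=\mathcal S\theta-\theta e_j-\theta_xZ_{jj}-\theta_r\Delta_j ,
\]
where all functions are evaluated at $(x_j,r_j)$. Since $Z$ is diffuse, \eqref{Delta} gives
\begin{equation}\label{lift}
\big\|\mathcal S\theta(x,r)-\delta\big(D_\theta(I+Z)\big)\big\|_*\le C_\theta\,\epsilon ,
\end{equation}
with $C_\theta$ independent of $Z$ and $\epsilon$.

\emph{Step 3: scalar divergences are dense.}
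Let $L_0=\{f\in L^2(\pi):\E\{f|R\}=0\}$. Each $\mathcal S\theta$ lies in $L_0$. Suppose that $f\in L_0$ is orthogonal to all of them. Then $\int f\,(\pi\theta)_x\,dx\,dr=0$ for all $\theta\in C_c^\infty$, so $f_x=0$ as a distribution. Hence $f$ depends only on $r$, and $f=0$. Therefore $\mathcal S\Theta$ is dense in $L_0$.

For Lipschitz $f\in L_0$, \eqref{se} gives
\[
\|f(x,r)-\mathcal S\theta(x,r)\|_*=\|f-\mathcal S\theta\|_{L^2(\pi)} .
\]
Choose $\theta$ first, and then $\epsilon$ in \eqref{lift}. This approximates $f(x,r)$ arbitrarily well in $\|\cdot\|_*$ by $\delta(D_\theta(I+Z))$. By \eqref{ibp}, the proposition holds at $t$.

Suppose in addition that $\E\{Xf(X,R)\}=0$. Integration by parts gives $\E\theta=\E\{X\,\mathcal S\theta\}$, which tends to zero as $\mathcal S\theta\to f$. We may then replace $\theta$ by $\theta-\E\theta$. With this choice, $D_\theta$ is centered by Proposition~\ref{P1}(b).

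\emph{Step 4: the next iteration.}
Put $f(x,r)=(x-\eta_t(r))/m(\tau)-\mathcal S1(x,r)$. By \eqref{err} and \eqref{rules},
\[
-(q^{t+1}/v_{t+1}+w)=\delta(I)+f(x,r).
\]
The function $f$ is Lipschitz, lies in $L_0$, and has $\E\{Xf\}=1-1=0$. By Step 3 and \eqref{le}, statement \eqref{ind} holds at $t+1$, to any desired accuracy, with the matrix
\[
\frac{v_{t+1}}{\tau_{t+1}}B_{t+1}\big(I+D_\theta(I+Z)\big).
\]
This matrix is admissible, because $B_{t+1}$ is diffuse and $D_\theta$ is centered.
\end{IEEEproof}

\subsection{The Lower Bound}
Let $u=x-\eta_t(r^t)$ be the error of the genie-aided OAMP. By \eqref{se}, both $\E\|u\|^2/N$ and $\E\{u^\T x\}/N$ tend to $m(\tau_t)$. By Proposition~\ref{P2}, $\E\{u^\T\E\{x|y\}\}/N\to0$. Therefore
\[
N^{-1}\E\big\{u^\T(x-\E\{x|y\})\big\}\to m(\tau_t).
\]
The Cauchy--Schwarz inequality gives $\liminf\mmse_N\ge m(\tau_t)$ for every $t$. As $t\to\infty$, the SE started from \eqref{genie} converges to some fixed point $v\ge v_-$. Thus
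\begin{equation}\label{lower}
\liminf_{N\to\infty}\mmse_N\ge a(v)\ge a(v_-)
\end{equation}
for every smooth prior.

\section{Conclusions}
We have shown that the SE of OAMP bounds the error of all estimators for deterministic incoherent matrices. When its fixed point is unique, it gives the exact limits of the MMSE and the mutual information, and OAMP is Bayes-optimal. For tight frames, incoherence is exactly the condition under which these formulas hold for all priors and noise levels with a unique fixed point. It remains open whether the replica prediction selects the correct value for every deterministic incoherent matrix when several fixed points exist.

\appendices
\section{Proof of Lemma \ref{L1}}\label{AA}
Consider a product of deterministic matrices and multipliers. For each multiplier $\diag(c)$ in it, write the product as $P\diag(c)Q$. The gradient of the $(i,j)$ entry is the sum, over the multipliers, of
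\begin{equation}\label{grad}
\sum_lP_{il}Q_{lj}\nabla c_l,\qquad\text{whose squared norm is at most }C\sum_lP_{il}^2Q_{lj}^2 .
\end{equation}
We use the Gaussian Poincar\'e inequalities $\E|f-\E f|^p\le C\,\E\|\nabla f\|^p$ for $p=2,4$. We also use the Gaussian covariance identity
\[
\Cov(f,g)=\int_0^1\E\langle\nabla f(\omega_\rho),\nabla g(\omega)\rangle\,d\rho,\qquad\omega_\rho=\rho\omega+\sqrt{1-\rho^2}\,\omega',
\]
where $\omega'$ is an independent copy of $\omega$.

We prove (i) and (ii) by induction on the number of multipliers in the chain. Part (i) is trivial when there are none. Assume (i) for chains with at most $k$ multipliers.

Let $\Gamma$ be such a chain and $D=\diag(d)$. Apply the covariance identity to $d_i$ and $(\Gamma D')_{ij}$. By \eqref{grad}, $\E\{D\Gamma D'\}-\E D\,\E\{\Gamma D'\}$ is a finite sum of terms
\[
\int_0^1\E\{(\Omega\circ P)Q\}\,d\rho,\qquad\Omega=\nabla d(\omega_\rho)\nabla c(\omega)^\T .
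\]
Here $\|\Omega\|\le C$, and $P$ is a chain with at most $k$ multipliers. So $\E|(\Omega\circ P)Q|_2\le C\,\E|P|_4\to0$. As $|\E D|_2\to0$, part (ii) holds for $\Gamma$.

Next let $\Gamma_1=YD\Gamma$ have $k+1$ multipliers. By (ii), $|\E\Gamma_1|_2\to0$, and hence $|\E\Gamma_1|_4\to0$. By the Poincar\'e inequality and \eqref{grad},
\[
\E|\Gamma_1-\E\Gamma_1|_4^4\le C\sum\E|(P\circ P)(Q\circ Q)|_2^2\le C\sum\E|Q|_4^4 ,
\]
where the sums run over the multipliers of $\Gamma_1$. Each $Q$ is a chain with at most $k$ multipliers, so the right side tends to zero. This closes the induction.

For (iii), the Poincar\'e inequality and \eqref{grad} bound the average variance by $C\sum\E\{|P|_4^2|Q|_4^2\}$. In each term, one of $P$ and $Q$ is a chain and the other is bounded. Part (i) finishes the proof.

\section{Proof of Proposition \ref{P1}}\label{AB}
\subsection{A Gaussian Limit}
We use Chatterjee's second-order Poincar\'e inequality \cite[Theorem 2.2]{Cha}. Let $g$ be a $C^2$ function of a standard Gaussian vector, with finite fourth moment and positive variance. Its total variation distance to the Gaussian with the same mean and variance is at most
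\[
2\sqrt5\,(\E\|\nabla g\|^4)^{1/4}(\E\|\nabla^2g\|^4)^{1/4}/\var\,g .
\]
Apply this to linear combinations, noting that a combination with vanishing variance converges to its limiting mean. We obtain the following criterion.

\emph{(G) Suppose that a fixed number of functions of $\omega$ have bounded gradients, satisfy $\E\|\nabla^2g\|^4\to0$, and have convergent means and covariances. Then they converge jointly to a Gaussian vector.} All moments converge as well, by Gaussian concentration.

Write $q_j^s=f_s(\xi_j,h_j^{s-1})$, with $h^{-1}=0$. Each $f_s$ has bounded first and second derivatives, so $\|\nabla q^s\|$ and $\|\nabla h^s\|$ are bounded and $F_s$ is a multiplier.

Suppose that $F_0,\dots,F_{t-1}$ are centered. Let $u=Yq^t$ with $Y$ deterministic and diffuse. Then $\Gamma_s=YF_{t-1}B_{t-1}\cdots F_sB_s$ is a chain for $0\le s\le t$, where $\Gamma_t=Y$. The chain rule gives
\[
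\nabla_\xi u=\sum_s\Gamma_sD_s,\qquad
\nabla^2u_i=\sum_s\sum_j(\Gamma_s)_{ij}\,U_{s,j}^\T(\nabla^2f_s)U_{s,j}.
\]
Here $D_s$ is bounded and diagonal, and $U_{s,j}$ has the two rows $\nabla\xi_j$ and $\nabla h_j^{s-1}$. Since $\sum_j\|U_{s,j}z\|^2\le C\|z\|^2$, we get $\|\nabla^2u_i\|\le C\sum_s\max_j|(\Gamma_s)_{ij}|$. Lemma~\ref{L1}(i) now yields
\begin{equation}\label{reg}
\frac1N\sum_i\E\|\nabla^2u_i\|^4\to0,\qquad \Cov(u,\xi)=\E\nabla_\xi u\ \text{ is diffuse}.
\end{equation}

We prove the proposition by induction. Part (a) is immediate for $t=0$. Assume (a) at $t$ and (c) at all earlier iterations.

\subsection{The LE Step}
Write $h^t=B_tq^t+W_tn$ with $W_t=(\tau_tI+v_tB_t)G^{1/2}$. By (a), $\|\E h^t\|_*=0$, and $\Cov(h^t)$ differs by $o(1)$ in $|\cdot|_2$ from
\[
v_tB_t^2+W_t^2=\tau_tI+(v_t-\tau_t)B_t .
\]
Hence $\Cov(h^t)-\tau_tI$ is diffuse. Together with \eqref{reg} for $Y=B_t$, this shows that the numbers
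\[
(\E h_j^t)^2+\sum_k\big(\Cov(h^t)-\tau_tI\big)_{jk}^4+\sum_k\Cov(h_j^t,\xi_k)^4+\E\|\nabla^2h_j^t\|^4
\]
have a vanishing average over $j$. They therefore vanish uniformly on sets $\mathcal J_N$ with $|\mathcal J_N|/N\to1$. Criterion (G), applied to $(\xi_j,h_j^t,\xi_k,h_k^t)$, gives (b). Part (c) follows from (b), \eqref{df} and the boundedness of $F_t$.

\subsection{The NLE Step}
Put $q=q^{t+1}$. By (b) and \eqref{df}, $\E q_j\to0$ uniformly on $\mathcal J_N$. Elsewhere, $|\E q_j|\le C(1+|\E h_j^t|)$. So $\|\E q\|_*=0$. Next,
\[
\Cov(q,n)=\E\nabla_nq=\E\{F_t\}W_t+\sum_{s<t}\E\{F_t(B_tF_{t-1}\cdots B_{s+1})F_s\}W_s .
\]
This tends to zero in $|\cdot|_2$ by (c) and Lemma~\ref{L1}(ii).

It remains to treat the deterministic matrix $Y=\Cov(q)-v_{t+1}I$. It is bounded in norm. By (b) and \eqref{df}, its entries vanish uniformly on $\mathcal J_N\times\mathcal J_N$. Hence $\tr(Y)/N\to0$ and
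\[
|Y|_4^4\le\|Y\|^2\max_{j,k\in\mathcal J_N}Y_{jk}^2+2\|Y\|^4(1-|\mathcal J_N|/N)\to0 .
\]
So $Y$ is diffuse, and \eqref{reg} applies at iteration $t+1$ to $u=Y(q-\E q)$.

Remove $o(N)$ further indices from $\mathcal J_N$, so that $\E\|\nabla^2u_j\|^4$ and $\Cov(u_j,\xi_j)$ vanish uniformly on it. By (G), every sequence $j\in\mathcal J_N$ has a subsequence along which $(\xi_j,h_j^t,u_j)$ converges to a centered Gaussian vector $(\xi,H_t,U)$. In this limit, $\xi$ is independent of $(H_t,U)$, so $\E\{U|\xi,H_t\}$ is a multiple of $H_t$. By \eqref{df}, $\E\{Q_{t+1}U\}=0$.

Thus $\Cov(q_j,u_j)\to0$ uniformly on $\mathcal J_N$, and these covariances are bounded elsewhere. Consequently
\[
|Y|_2^2=\frac1N\sum_j\Cov(q_j,u_j)-\frac{v_{t+1}}N\tr(Y)\to0 .
\]
This proves (a) at $t+1$.

\section{Proof of Theorem \ref{T1}}\label{AC}
\subsection{Approximation of the Prior}
Couple $X$ with a smooth $X^\epsilon$ such that $\E(X-X^\epsilon)^2\le\epsilon^2$, and use the same noise in both models. A superscript $\epsilon$ marks the smooth model.

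The density $p$ of $y$ satisfies $-\nabla_y\log p=\E\{n|y\}$ and $-\nabla_y^2\log p\preceq I$. The entropy of $y^\epsilon$ is at most $-\E\log p(y^\epsilon)$. Expand this around $y$, as in \cite{PW}, and then exchange the two models. This gives
\begin{equation}\label{cont}
|\mathcal I(G)-\mathcal I^\epsilon(G)|\le N(\sqrt K\epsilon+K\epsilon^2/2).
\end{equation}
In the scalar case, $\mathcal I_X$ is concave in $1/\tau$, with continuous derivative $m/2$ \cite{GSV}. Hence \eqref{cont} implies that $m^\epsilon\to m$ and $\Psi^\epsilon\to\Psi$, locally uniformly.

\subsection{Lower Bound}
Let $\Sigma(G)$ be the error covariance of $\E\{x|y\}$. The function $u\mapsto\mathcal I(G+uI)$ has the non-increasing derivative $\tr\,\Sigma(G+uI)/2$ \cite{GSV}. For $0<u\le1$, \eqref{cont} therefore gives
\[
\mmse_N\ge\frac2{Nu}\big[\mathcal I(G+uI)-\mathcal I(G)\big]\ge\frac1N\tr\,\Sigma^\epsilon(G+uI)-\frac{C\epsilon}u .
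\]
The matrix $G+uI$ inherits incoherence, so \eqref{lower} applies to it. Take $\epsilon=u^2$ and let $u\to0$ after $N\to\infty$. The SE maps of these models converge locally uniformly to $T$, and their functions $a$ converge likewise. Every limit point of their fixed points is thus a fixed point of $T$. Hence $\liminf\mmse_N\ge a(v_-)$.

\subsection{Upper Bound}
Use the standard start and fix $t$. For $k<t$, take a function $\tilde\eta_k$ with Lipschitz constant $L_k$, and put $\epsilon_k^2=\E(\tilde\eta_k(R_k)-\eta_k(R_k))^2$. Run \eqref{alg} with $\tilde\eta_k$ in place of $\eta_k$, keeping all coefficients.

Compare this run with the exact OAMP for $X^\epsilon$, whose coefficients converge to those for $X$ as $\epsilon\to0$. By \eqref{se},
\[
\|\tilde\eta_k(r^{\epsilon,k})-\eta_k^\epsilon(r^{\epsilon,k})\|_*^2
=\E(\tilde\eta_k(R_k^\epsilon)-X^\epsilon)^2-m^\epsilon(\tau_k^\epsilon)\to\epsilon_k^2 .
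\]
Hence $\rho_k=\limsup_{\epsilon\to0}\|s^k-s^{\epsilon,k}\|_*$ satisfies
\[
\rho_0=0,\qquad\rho_{k+1}\le C_k\big((1+L_k)\rho_k+\epsilon_k\big),
\]
where $C_k$ does not depend on the functions $\tilde\eta$. Choosing $\tilde\eta_{t-1},\dots,\tilde\eta_0$ in this order makes $\rho_t$ as small as we wish.

In the smooth model, the LE error is $\hat x^t-x=(I+v_tG)^{-1}(q^t+v_tw)$. By Proposition~\ref{P1}(a), its second-moment matrix is $v_t(I+v_tG)^{-1}$ up to $o(N)$ in trace norm. Since $v_t\to v_+$, for every $\epsilon'>0$ we obtain an estimator $\hat x(y)$ in the original model with
\begin{equation}\label{ach}
\limsup_{N\to\infty}\frac1N\big\|\E\{(\hat x-x)(\hat x-x)^\T\}-v_+(I+v_+G)^{-1}\big\|_{\tr}\le\epsilon'.
\end{equation}
Taking traces proves the upper bound.

If the $\eta_k$ are Lipschitz, take $\tilde\eta_k=\eta_k$. Then $\rho_t=0$, and OAMP itself satisfies
\begin{equation}\label{mse}
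N^{-1}\E\|\eta_t(r^t)-x\|^2\to m(\tau_t).
\end{equation}

\section{Proofs of Theorem \ref{T2} and Corollary \ref{C1}}\label{AD}
\subsection{MMSE and Convergence of OAMP}
Theorem~\ref{T1} gives $\mmse_N\to a(v_*)=m(\tau_*)$. By \eqref{mse} and the orthogonality of the posterior-mean error, $\|\eta_t(r^t)-\E\{x|y\}\|_*^2=m(\tau_t)-m(\tau_*)$. This proves \eqref{opt}.

The second-moment matrix in \eqref{ach} dominates $\Sigma(G)$, and their traces differ by at most $N\epsilon'+o(N)$. Therefore
\begin{equation}\label{mat}
N^{-1}\|\Sigma(G)-(G+I/v_*)^{-1}\|_{\tr}\to0 .
\end{equation}

\subsection{Mutual Information}
We join $G$ to a scalar matrix along a path that keeps the same unique fixed point. For $0\le u\le1$, put
\[
z_u(\lambda)=(1-u)a(v_*)+\frac u{\lambda+1/v_*},\qquad \lambda_u=\frac1{z_u}-\frac1{v_*},\qquad G_u=\lambda_u(G).
\]
Then $G_0=I/\tau_*$ and $G_1=G$. The function $z_u$ is at most $v_*$ and is bounded away from zero. So $G_u$ is positive semidefinite, bounded and incoherent.

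Mark the SE functions of $G_u$ by a subscript $u$. We have
\[
a_u(v)=\int g_v(z_u)\,d\mu,\qquad g_v(z)=\frac z{1+(1/v-1/v_*)z},\qquad \int z_u\,d\mu=a(v_*).
\]
On $(0,v_*]$, the function $g_v$ is convex if $v>v_*$ and concave if $v<v_*$. By Jensen's inequality, $a_u(v)\le a(v)$ in the first case and $a_u(v)\ge a(v)$ in the second. Consequently
\[
T_u(v)\le T(v)<v\quad(v>v_*),\qquad T_u(v)\ge T(v)>v\quad(0<v<v_*).
\]
So $v_*$ is the only fixed point of $T_u$, and \eqref{mat} holds for $G_u$.

The matrices $G_u$ share an eigenbasis. Applying the I-MMSE relation \cite{GSV} in that basis, for $0<u<1$,
\[
\frac1N\frac d{du}\mathcal I(G_u)=\frac1{2N}\tr\Big(\frac{dG_u}{du}\Sigma(G_u)\Big)\to\frac12\frac d{du}\int\log(\lambda_u+1/v_*)\,d\mu .
\]
These derivatives are uniformly bounded. Integrating over $u$ and using $\mathcal I(G_0)=N\mathcal I_X(\tau_*)$ proves \eqref{MI}.

\subsection{Proof of Corollary \ref{C1}}
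Let $v$ be a fixed point, $\tau=\Phi(v)$ and $z=(\lambda+1/v)^{-1}$. We have $dm/d(1/\tau)=-\E\{\var\{X|R\}^2\}$ \cite{GWSV}. Differentiating the SE gives
\[
T'(v)=\Big(\frac{\int z^2d\mu}{a(v)^2}-1\Big)\Big(\frac{\E\{\var\{X|R\}^2\}}{m(\tau)^2}-1\Big).
\]
Both factors are non-negative. Since $z\le v$, the first is at most $v/a(v)-1=v/\tau$. For a log-concave prior, $0<\var\{X|R\}\le\tau$ \cite{BL}, while $m(\tau)<\tau$. So the second factor is strictly less than $\tau/m(\tau)-1=\tau/v$. Thus $T'<1$ at every fixed point, which forces uniqueness. Also $0\le\eta_t'\le1$. This proves (i).

For BPSK, the minimum error probability of bit $j$ is $(1-\E|\E\{x_j|y\}|)/2$. The comparison at the end of Appendix~\ref{AC} extends \eqref{se} to the Lipschitz test function $|\eta_t(r)|=|\tanh(r/\tau_t)|$. With \eqref{opt}, this identifies the limit as the error rate of the scalar channel with noise variance $\tau_*$. The excess error probability of $\mathrm{sign}(r_j^t)$ is at most $\E|\eta_t(r_j^t)-\E\{x_j|y\}|$. This proves (ii).

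\section{Proof of Theorem \ref{T3}}\label{AE}
Put $s=\sigma^{-2}$, so that $G=sA^\T A$. All $O(\cdot)$ terms below are uniform in $N$.

\subsection{The Replica Value}
On $[0,1]$, the derivative of $1/\Phi(v)$ is $O(s^2)$. The derivative of $\Psi$ with respect to $1/\tau$ is bounded near zero, since $\E X^4<\infty$. So $T$ is a contraction on $[0,1]$ for small $s$.

Let $\gamma=1/\tau_*=cs+O(s^2)$. The low-SNR expansions of \cite{GWSV} read
\[
m(\tau_*)=\frac1{1+\gamma}-\frac{\kappa^2\gamma^3}6+O(\gamma^4),\qquad
\mathcal I_X(\tau_*)=\frac12\log(1+\gamma)-\frac{\kappa^2\gamma^4}{48}+O(\gamma^5).
\]
Thus $v_*=1+O(s^3)$. The derivative in $v$ of $\int\log(1+v\lambda)d\mu-\log(1+v\gamma)$ is $O(s^2)$. Hence
\begin{equation}\label{rs}
\mathcal I_*=\frac12\int\log(1+\lambda)\,d\mu-\frac{\kappa^2c^4s^4}{48}+O(s^5).
\end{equation}

\subsection{A Cubic Estimator}
Let $S=G(I+G)^{-1}$. The linear estimate $z=(I+G)^{-1}b$ has covariance $S$ and is uncorrelated with $x-z$. Put $\psi_j=z_j^3-3S_{jj}z_j$, and let $\kappa_6$ be the sixth cumulant of $X$. Expanding moments in cumulants and using $G(I-S)=S$, we get
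\[
\E\{(x-z)^\T G\psi\}=\kappa N|S|_4^4,\qquad
\E\{\psi\psi^\T\}=6S^{\circ3}+9\kappa\,S\circ(S^{\circ2}S^{\circ2})+\kappa_6S^{\circ3}S^{\circ3}.
\]
The last two matrices have norm $O(s^5)$, and $\|S-G\|=O(s^2)$. The estimator $z+\kappa\psi/6$ therefore shows that
\[
N^{-1}\tr(G\Sigma(G))\le N^{-1}\tr(S)-\kappa^2|G|_4^4/6+O(s^5).
\]
Since $s\,d\mathcal I/ds=\tr(G\Sigma(G))/2$, integration gives
\begin{equation}\label{ub}
\frac{\mathcal I(G)}N\le\frac1{2N}\log\det(I+G)-\frac{\kappa^2s^4}{48}|A^\T A|_4^4+O(s^5).
\end{equation}
For $d,c\ge0$, we have $d^4-c^4-4c^3(d-c)\ge(d-c)^4$. Applied to the diagonal entries of $A^\T A$, this gives $|A^\T A|_4^4-c^4\ge|A^\T A-cI|_4^4-o(1)$. Subtracting \eqref{rs} from \eqref{ub} completes the proof.

\end{document}
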